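\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\KC}{\mathcal{K}}
\newcommand{\unit}{\mathbf{1}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\Fix}{\mathrm{Fix}}

\title{A short proof of the Kawan--Zamani theorem on paths of decay for infinite networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A theorem of Kawan and Zamani states that, for the gain operator $\Gamma$ of an infinite network, every locally Lipschitz continuous selection of fixed points of the operators $s \mapsto r\unit \oplus \Gamma(s)$ is a path of decay. It assumes a bounded invertibility property, asymptotic stability of an enlarged operator, equicontinuous gains, and uniform lower slope bounds for the gains and for the aggregation functions in the neighbors' variables. We give a short, self-contained proof, based on one inequality for truncated fixed points and the intermediate value theorem. The stability assumption enters only through global attractivity for $\Gamma$ itself. The proof also shows that the selection is increasing, a fact that the original argument uses without justification. Under the same assumptions, we find that a continuous selection can exist only if the fixed points are unique.
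\end{abstract}

\section{Introduction}

Stability of a large network is often easier to verify subsystem by subsystem than for the network as a whole. In the small-gain approach to input-to-state stability (ISS), each subsystem has its own Lyapunov function, and the strengths of the couplings are collected in a monotone map $\Gamma$, the gain operator. For a countably infinite network, $\Gamma$ acts on the cone $\ell_\infty^+$. To merge the individual Lyapunov functions into one, they are rescaled along a path $\sigma$ on which $\Gamma$ decreases. The components of $\sigma$ must be locally bi-Lipschitz, with constants that do not depend on the subsystem.

Such paths were constructed for finite networks by Dashkovskiy, R\"uffer and Wirth \cite{DRW}, and for infinite networks with max-type gain operators by Kawan, Mironchenko and Zamani \cite{KMZ}. For more general aggregation functions, Kawan and Zamani \cite{KZ} proposed to look among the fixed points of
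\[
  \Gamma_r(s) := r\unit \oplus \Gamma(s), \qquad r \geq 0,
\]
where $\oplus$ is the componentwise maximum. Their main result \cite[Thm.~5.6]{KZ} says that, under the stability and slope assumptions recalled in Section~\ref{sec_prelim}, every locally Lipschitz continuous selection $\sigma(r) \in \Fix(\Gamma_r)$ is a path of decay.

The substance of this theorem is a lower bound on the slopes of all components $\sigma_i$. In \cite{KZ}, it is obtained in four stages. The iterates of $\Gamma$ are first compared with those of an augmented operator (Lemma~4.2 there). This yields a small-gain condition on neighborhoods in the interconnection graph (Proposition~4.3 there). A perturbation argument, which uses the continuity of $\Gamma$ and a stability margin, then finds near each node $i$ a node $j$ with $\sigma_j(r) = r$ on a small interval. Finally, the slope is carried from $j$ to $i$ along a path in the graph. The last stage needs $\sigma(p) \leq \sigma(q)$ for $p < q$, which is verified in \cite{KZ} only for the minimal and the maximal selection.

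The closest later work known to us is Kawan's \cite{K}. It derives a graph-local small-gain condition from global attractivity. It also shows that a continuous increasing path with a strict decay margin and uniform $\KC_\infty$-bounds can be replaced by a path of strict decay \cite[Prop.~2.3]{K}. That result presupposes monotonicity and modifies the path, so it does not give the theorem in question.

In this paper, we replace the four stages by one inequality. Given ordered fixed points $s \leq t$ of $\Gamma_p$ and $\Gamma_q$, let $u^k$ be the vector that keeps those components of $s$ in which $t_i - s_i < \kappa^k(q-p)$ and is zero elsewhere. For a suitable $\kappa > 0$, the fixed point equations give
\[
  u^{k+1} \leq \Gamma(u^k).
\]
Since the trajectories of $\Gamma$ tend to zero, no component survives beyond a fixed number of steps. This is the required lower bound. It also shows that two points of a selection cannot be ordered and touch, so monotonicity follows from the intermediate value theorem. The proof needs no augmented operator, graph neighborhoods, stability margin or continuity of $\Gamma$.

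Two ingredients are borrowed. The estimate that passes an increment along one edge (Lemma~\ref{lem_edge}) is the one used in \cite{KZ}. Deducing order from the impossibility of touching is the idea of the sweeping principle of McNabb and Serrin and of the sliding method for elliptic equations, see \cite{M,BN}. No result from these or other works is used in the proofs.

Section~\ref{sec_prelim} fixes the setting and the assumptions. Section~\ref{sec_ordered} contains the inequality. Section~\ref{sec_path} proves the theorem (Theorem~\ref{thm_main}) and then records some by-products, on which the proof does not depend.

\section{Preliminaries}\label{sec_prelim}

\paragraph{Notation.} We write $\ell_\infty^+$ for the set of bounded nonnegative sequences $s = (s_i)_{i\in\N}$, with the supremum norm $\|\cdot\|_\infty$ and the componentwise order. We put $\unit = (1,1,\ldots)$ and $(s \oplus t)_i = \max\{s_i,t_i\}$. For $I \subset \N$, the set $\ell_\infty^+(I)$ consists of the $s \in \ell_\infty^+$ that vanish outside $I$. The class $\KC$ consists of the continuous, strictly increasing functions $\gamma:\R_+ \to \R_+$ with $\gamma(0) = 0$, and $\KC_\infty$ of its unbounded members.

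\paragraph{Infinite networks.} We need only the following data of a network. Each node $i \in \N$ has a finite set of neighbors $I_i \subset \N \setminus \{i\}$ and gains $\gamma_{ij} \in \KC \cup \{0\}$, with $\gamma_{ij} = 0$ for $j \notin I_i$. It also has a \emph{monotone aggregation function} $\mu_i:\ell_\infty^+ \to [0,\infty]$. This is an order-preserving function with $\mu_i(0) = 0$ that is finite and continuous on $\ell_\infty^+(I)$ for each finite $I$. The \emph{gain operator} $\Gamma$ has the components
\[
  \Gamma_i(s) := \mu_i\bigl([\gamma_{ij}(s_j)]_{j\in\N}\bigr).
\]
Throughout, $\Gamma$ is assumed to be well-defined, that is, to map $\ell_\infty^+$ into itself. It is monotone, and $\Gamma_i(s)$ depends only on the $s_j$ with $j \in I_i$. We call $\Gamma$ \emph{sum-type} if $\mu_i(x) = \sum_j x_j$ for all $i$, and \emph{max-type} if $\mu_i(x) = \sup_j x_j$ for all $i$.

For real parameters $r,p,q \geq 0$, the symbols $\Gamma_r,\Gamma_p,\Gamma_q$ denote the operators defined in the introduction. Thus $s \in \Fix(\Gamma_r)$ means that
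\begin{equation}\label{eq_fix}
  s_i = \max\{r,\Gamma_i(s)\} \quad \text{for all } i \in \N.
\end{equation}
A \emph{selection} is a map $\sigma:\R_+ \to \ell_\infty^+$ with $\sigma(r) \in \Fix(\Gamma_r)$ for all $r \geq 0$.

\begin{definition}[{\cite[Def.~2.3]{KZ}}]
A map $\sigma:\R_+ \to \ell_\infty^+$ is a \emph{path of decay} for $\Gamma$ if:
\begin{enumerate}
\item[(P1)] $\Gamma(\sigma(r)) \leq \sigma(r)$ for all $r \geq 0$.
\item[(P2)] There are $\sigma_{\min},\sigma_{\max} \in \KC_\infty$ with $\sigma_{\min} \leq \sigma_i \leq \sigma_{\max}$ for all $i$.
\item[(P3)] $\sigma_i \in \KC_\infty$ for all $i$.
\item[(P4)] Each compact interval $J \subset (0,\infty)$ admits constants $0 < c \leq C$ such that
\[
  c|r_1 - r_2| \leq |\sigma_i^{-1}(r_1) - \sigma_i^{-1}(r_2)| \leq C|r_1 - r_2| \quad \text{for all } r_1,r_2 \in J,\ i \in \N.
\]
\end{enumerate}
\end{definition}

\paragraph{Assumptions.} We number the assumptions in the order of \cite[Thm.~5.6]{KZ}.
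\begin{enumerate}
\item[(A1)] The gains $\gamma_{ij}$, $i,j \in \N$, form a pointwise equicontinuous family.
\item[(A2)] ($\oplus$-MBI property.) There is $\varphi \in \KC_\infty$ such that, for $s,b \in \ell_\infty^+$, the inequality $s \leq \Gamma(s) \oplus b$ implies $\|s\|_\infty \leq \varphi(\|b\|_\infty)$.
\item[(A3)] (Global attractivity.) $\|\Gamma^k(s)\|_\infty \to 0$ as $k \to \infty$ for every $s \in \ell_\infty^+$.
\item[(A4)] For all $0 < R_1 < R_2$, there is $l > 0$ such that $\mu_i(y) - \mu_i(x) \geq l(y_j - x_j)$ whenever $i \in \N$, $j \in I_i$, and $x,y \in \ell_\infty^+(I_i)$ satisfy $R_1 \leq x_k \leq y_k \leq R_2$ for all $k \in I_i$.
\item[(A5)] For each compact interval $J \subset (0,\infty)$, there is $c > 0$ such that $|\gamma_{ij}(r_1) - \gamma_{ij}(r_2)| \geq c|r_1 - r_2|$ whenever $i \in \N$, $j \in I_i$ and $r_1,r_2 \in J$.
\end{enumerate}

\begin{remark}\label{rem_ass}
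In \cite{KZ}, $\Gamma$ is also assumed to be continuous. In place of (A3), the system induced by $\omega^{-1} \circ \Gamma$ is assumed to be uniformly globally asymptotically stable for some $\omega \in \KC_\infty$ with $\omega < \id$. This implies (A3), because monotonicity gives $\Gamma^k(s) \leq (\omega^{-1} \circ \Gamma)^k(s)$.

The bounds in (A4) are abbreviated in \cite{KZ} as $R_1\unit \leq x \leq y \leq R_2\unit$. They refer to the coordinates in $I_i$: the proof there applies the condition to vectors in $\ell_\infty^+(I_i)$ and checks the bounds for $k \in I_i$ only. Remark~\ref{rem_reading} shows that this reading is necessary.
\end{remark}

\section{Ordered fixed points}\label{sec_ordered}

We begin by combining the slope assumptions into a statement about $\Gamma$.

\begin{lemma}\label{lem_edge}
Assume (A1), (A4) and (A5), and let $0 < a < R$. Then there is $\kappa \in (0,1]$ such that
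\[
  \Gamma_i(t) - \Gamma_i(s) \geq \kappa(t_j - s_j) \quad \text{whenever } a\unit \leq s \leq t \leq R\unit,\ i \in \N,\ j \in I_i.
\]
\end{lemma}

\begin{proof}
Take $c$ from (A5) for $[a/2,R]$. Then $\gamma_{ij}(a) \geq ca/2 =: R_1$ for $j \in I_i$. By (A1), finitely many intervals, on each of which every gain varies by at most $1$, cover $[0,R]$. As $\gamma_{ij}(0) = 0$, the numbers $\gamma_{ij}(R)$ therefore have a common bound $R_2 > R_1$. With $l$ from (A4),
\[
  \Gamma_i(t) - \Gamma_i(s) \geq l\bigl(\gamma_{ij}(t_j) - \gamma_{ij}(s_j)\bigr) \geq lc(t_j - s_j),
\]
so $\kappa := \min\{1,lc\}$ works.
\end{proof}

The next proposition is the heart of the proof.

\begin{proposition}\label{prop_gap}
Assume (A1) and (A3)--(A5), and let $0 < a < R$. Then there is $\delta > 0$ such that, for all $q > p \geq a$, $s \in \Fix(\Gamma_p)$ and $t \in \Fix(\Gamma_q)$,
\[
  s \leq t \leq R\unit \quad \Rightarrow \quad t - s \geq \delta(q-p)\unit.
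\]
\end{proposition}

\begin{proof}
Take $\kappa$ from Lemma~\ref{lem_edge} and, by (A3), an $n$ with $\|\Gamma^n(R\unit)\|_\infty < a$. Given $s \leq t$ as in the statement, define $u^k \in \ell_\infty^+$ for $k \geq 0$ by
\[
  u^k_i := \begin{cases} s_i & \text{if } t_i - s_i < \kappa^k(q-p),\\ 0 & \text{otherwise.} \end{cases}
\]
We claim that
\begin{equation}\label{eq_key}
  u^{k+1} \leq \Gamma(u^k).
\end{equation}
Only indices $i$ with $t_i - s_i < \kappa^{k+1}(q-p)$ need to be considered. For such an $i$, we have $s_i > p$, since $t_i \geq q$ and $\kappa \leq 1$. Hence $s_i = \Gamma_i(s)$ by \eqref{eq_fix}. Since also $t_i \geq \Gamma_i(t)$, every $j \in I_i$ satisfies
\[
  \kappa(t_j - s_j) \leq \Gamma_i(t) - \Gamma_i(s) \leq t_i - s_i < \kappa^{k+1}(q-p).
\]
Thus $u^k$ agrees with $s$ on $I_i$, and $\Gamma_i(u^k) = \Gamma_i(s) = s_i = u^{k+1}_i$. This proves \eqref{eq_key}.

By monotonicity, $u^n \leq \Gamma^n(u^0) \leq \Gamma^n(R\unit)$. Therefore $u^n_i < a \leq s_i$ for every $i$, which by the definition of $u^n$ forces $t_i - s_i \geq \kappa^n(q-p)$. We can take $\delta := \kappa^n$.
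\end{proof}

\section{Construction of a path of decay}\label{sec_path}

\subsection{The main theorem}

By Remark~\ref{rem_ass}, the following statement contains \cite[Thm.~5.6]{KZ}.

\begin{theorem}\label{thm_main}
Let $\Gamma$ be a well-defined gain operator satisfying (A1)--(A5). Then every selection $\sigma$ of $r \mapsto \Fix(\Gamma_r)$ that is locally Lipschitz continuous on $(0,\infty)$ is a path of decay for $\Gamma$.
\end{theorem}

\begin{proof}
The fixed point equation gives (P1). Together with (A2) for $b = r\unit$, it also gives
\begin{equation}\label{eq_bounds}
  r\unit \leq \sigma(r) \leq \varphi(r)\unit \quad \text{for all } r \geq 0,
\end{equation}
which is (P2).

To see that $\sigma$ is increasing, fix $p > 0$ and consider the continuous function
\[
  h(q) := \inf_{i\in\N}\bigl(\sigma_i(q) - \sigma_i(p)\bigr), \qquad q \in (p,\infty).
\]
It is positive for $q > \|\sigma(p)\|_\infty$. It has no zero, because $h(q) = 0$ would imply $\sigma(p) \leq \sigma(q)$, and then $h(q) > 0$ by Proposition~\ref{prop_gap} with $a = p$ and $R = \|\sigma(q)\|_\infty$. By the intermediate value theorem, $h > 0$ on $(p,\infty)$.

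Now let $0 < a < b$. Proposition~\ref{prop_gap} with $R = \varphi(b)$ and the Lipschitz continuity of $\sigma$ on $[a,b]$ give constants $\delta,L > 0$ with
\begin{equation}\label{eq_bilip}
  \delta(q-p) \leq \sigma_i(q) - \sigma_i(p) \leq L(q-p) \quad \text{for } a \leq p < q \leq b,\ i \in \N.
\end{equation}
Together, \eqref{eq_bounds} and \eqref{eq_bilip} give (P3). Finally, \eqref{eq_bounds} implies $\varphi^{-1} \leq \sigma_i^{-1} \leq \id$, so all $\sigma_i^{-1}$ map a given compact interval $J \subset (0,\infty)$ into one interval $[a,b] \subset (0,\infty)$. Hence \eqref{eq_bilip} yields (P4) with $c = 1/L$ and $C = 1/\delta$.
\end{proof}

\subsection{Consequences and examples}

Theorem~\ref{thm_main} appears to allow several fixed points for one value of $r$, but its hypotheses exclude this.

\begin{corollary}\label{cor_unique}
Assume (A1)--(A5). If some selection $\sigma$ is continuous on $(0,\infty)$, then $\Fix(\Gamma_r) = \{\sigma(r)\}$ for all $r \geq 0$.
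\end{corollary}

\begin{proof}
For $r = 0$, this follows from (A2). Let $r > 0$ and $s \in \Fix(\Gamma_r)$. The functions
\[
  q \mapsto \inf_i\bigl(\sigma_i(q) - s_i\bigr) \ \text{ on } (r,\infty), \qquad q \mapsto \inf_i\bigl(s_i - \sigma_i(q)\bigr) \ \text{ on } (0,r)
\]
are continuous, and they have no zeros by Proposition~\ref{prop_gap}. By \eqref{eq_bounds}, the first is positive for large $q$ and the second for small $q$. So both are positive everywhere, and letting $q \to r$ gives $\sigma(r) \leq s \leq \sigma(r)$.
\end{proof}

For continuous gain operators, as considered in \cite{KZ}, one assumption of the theorem is redundant.

\begin{corollary}\label{cor_mbi}
If $\Gamma$ is continuous, then Theorem~\ref{thm_main} holds without (A2).
\end{corollary}

\begin{proof}
Assumption (A2) served only to give the upper bound in \eqref{eq_bounds}, and the proof of $h > 0$ did not use that bound. It therefore suffices to show that $\varphi(r) := \|\sigma(r)\|_\infty$ defines a $\KC_\infty$-function. On $(0,\infty)$, this function is continuous, satisfies $\varphi(r) \geq r$, and is strictly increasing because $h > 0$. By (A3), $\varphi(0) = 0$. For $0 < r \leq 1$ and $n \in \N$, we have
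\[
  \sigma(r) = \Gamma_r^n(\sigma(r)) \leq \Gamma_r^n(\sigma(1)).
\]
As $(r,s) \mapsto \Gamma_r(s)$ is continuous, it follows that $\limsup_{r \downarrow 0}\varphi(r) \leq \|\Gamma^n(\sigma(1))\|_\infty$. The right-hand side tends to zero as $n \to \infty$ by (A3).
\end{proof}

\begin{remark}
Max-type operators need not satisfy (A4) and are treated by a separate argument in \cite{KZ}. For them, Proposition~\ref{prop_gap}, and hence Theorem~\ref{thm_main}, hold without (A4). Indeed, let $\kappa := \min\{1,c\}$ with $c$ from (A5) for $[a,R]$. In the proof of \eqref{eq_key}, choose $j \in I_i$ with $s_i = \Gamma_i(s) = \gamma_{ij}(s_j)$. Then $\kappa(t_j - s_j) \leq \gamma_{ij}(t_j) - \gamma_{ij}(s_j) \leq t_i - s_i$. Hence $u^k_j = s_j$ and $\Gamma_i(u^k) \geq \gamma_{ij}(s_j) = s_i$, as required.
\end{remark}

The following example shows that monotonicity of $\sigma$ cannot be proved by an argument that is local in $r$.

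\begin{example}\label{ex_fold}
Let $g \in \KC_\infty$ have slope $2$ on $[4,5]$ and slope $1/4$ elsewhere. Then $g(x) = 2x - 7$ on $[4,5]$, and $g(x) \leq 3x/5$ for all $x \geq 0$. Consider the continuous sum-type operator
\[
  \Gamma(s) = \bigl(g(s_2) + s_3,\ g(s_1) + s_3,\ 0,\ 0,\ldots\bigr)
\]
with $I_1 = \{2,3\}$, $I_2 = \{1,3\}$ and $I_i = \emptyset$ otherwise. Assumptions (A1), (A4) and (A5) are clear, and (A2) holds with $\varphi(r) = 5r/2$. The operator $\frac54\Gamma$ at most doubles the norm in the first step and multiplies it by at most $3/4$ in each later step. So the stability assumption of \cite{KZ} holds, and with it (A3).

For $2 < r < 3$, both
\[
  (7-r,\ 7-r,\ r,\ r,\ldots) \quad \text{and} \quad \bigl(\tfrac43 r,\ \tfrac43 r,\ r,\ r,\ldots\bigr)
\]
are fixed points of $\Gamma_r$. The first is a Lipschitz branch with two decreasing components. Since the two points differ, Corollary~\ref{cor_unique} shows that no selection is continuous on $(0,\infty)$. Nevertheless, $r \mapsto (5r,5r,r,r,\ldots)$ is a path of decay.
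\end{example}

\begin{remark}\label{rem_reading}
Suppose the inequality in (A4) were required only for $x,y$ with \emph{all} coordinates in $[R_1,R_2]$. It would then not constrain $\mu_i$ on the vectors that enter the definition of $\Gamma$, and the conclusion of \cite[Thm.~5.6]{KZ} could fail. Take $I_1 = \{2\}$, $I_i = \emptyset$ for $i \geq 2$, $\gamma_{12} = \id$ and
\[
  \mu_1(x) = \min\{2x_2,2\} + x_1x_2.
\]
The altered condition holds with $l = R_1$. The operator $\Gamma(s) = (\min\{2s_2,2\},0,0,\ldots)$ satisfies all the other assumptions of \cite{KZ}, with $\varphi = 2\,\id$ and $\omega = \id/2$. Its only selection is Lipschitz continuous, but $\sigma_1(r) = \max\{r,\min\{2r,2\}\}$ is constant on $[1,2]$.
\end{remark}

\section*{Conclusions}

Under (A1)--(A5), the theorem of Kawan and Zamani reduces to the inequality \eqref{eq_key} and the intermediate value theorem. The same two facts show that a continuous selection, when it exists, passes through every fixed point of every $\Gamma_r$. As in \cite{KZ}, the existence of a Lipschitz selection remains a hypothesis. Example~\ref{ex_fold} shows that it does not follow from the other assumptions, and that it is not necessary for the existence of a path of decay.

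\end{document}
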